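# How Many Disjuncts Does a Set of LP Constraints Replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manandhar's feature logic describes word order by linear precedence (LP) constraints, where Reape builds it by concatenation, domain union and disjunction. We determine the worst-case cost of translating a conjunction of LP constraints on $n$ signs, without guards or immediate precedence, into a disjunction of terms built from concatenation and domain union. The cost is $(\Theta(\log n))^n$ disjuncts. Equivalently, the linear extensions of any $n$-element poset can be partitioned among $(O(\log n))^n$ series-parallel orders, and some tree-shaped posets need $(\Omega(\log n))^n$ such orders even when overlaps are allowed. The worst case falls to $2^{\Theta(n)}$ if a $2^{-n}$ fraction of the word orders may be lost, or if disjunctions may be nested.

**Subject areas:** word order, feature logic, linear extensions, series-parallel orders

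## 1 Introduction

Manandhar (1995) introduced his logic of linear precedence so that a grammar could leave word order open without listing alternatives. His point of comparison was Reape (1996), whose word order domains are sequences combined by *domain union*, that is, by interleaving. He supports the comparison with the six-way disjunction that lists the orders of three freely ordered signs.

That disjunction disappears if domain union may be used inside a disjunct, since $x\bigcirc y\bigcirc z$ has all six orders. This suggests a question:

> *If concatenation and domain union are free of charge, how many disjuncts are needed to express a set of LP constraints on $n$ signs?*

We exclude LP statements used as filters on the result, since these are what is to be eliminated. Listing all orders gives the bound $n!$, and repeating a small example gives the lower bound $2^{\Omega(n)}$. Neither is the truth. With logarithms to base 2, we prove the following for conjunctions of Manandhar's constraints without guards or immediate precedence.

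- For $n\ge2$, at most $(16\lceil\log n\rceil)^{n-1}$ disjuncts are needed, and they can be made mutually exclusive (Theorem 2).
- For an absolute constant $c>0$, some systems of $n-1$ constraints of the form $x<y$ need $(c\log n)^n$ disjuncts (Theorem 3).
- More generally, for $1\le h\le\log n$, the worst case among descriptions with at most $2^{hn}$ word orders is $(\Theta(h))^n$ (Theorems 2 and 3).

### 1.1 Earlier approaches

Terms built from concatenation and domain union correspond to series-parallel orders. Mannila and Meek (2000) use mixtures of these to model sets of sequences. Heath and Nema (2013) study the computational problem of covering a given set of linear orders by posets. We know of no earlier determination of the worst-case size of a series-parallel cover.

The closest quantitative work is that of Cardinal et al. (2010). They show that every poset extends to a *weak order* (a concatenation of freely ordered blocks) that retains a fraction $(O(\log n))^{-2n}$ of its linear extensions. They also show that a loss of $(\log n)^{\Omega(n)}$ can be unavoidable. Their results do not answer our question, for two reasons:

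- They concern one extension, whereas we must account for every word order.
- Weak orders are too restrictive. For $n/2$ independent constraints $x_i<y_i$, a weak order extension admits at most one of the $(n/2)!$ orders that put each $y_i$ directly after $x_i$. One series-parallel order admits them all.

Our tools include the root cone of a poset (Boussicault et al., 2012), Stanley's (1986) transfer map, and an idea from communication complexity. We credit each where it is used.

## 2 Outline of the approach

Write $\circ$ for concatenation and $\sqcup$ for disjunction. The six scrambled German clauses in Manandhar's paper need only one disjunct:

$$(\textit{er}\bigcirc\textit{einen Mann}\bigcirc\textit{in der Straße})\circ\textit{laufen}\circ\textit{sah}.$$

Here every dependent precedes its head. Disjunction becomes necessary when dependents point in both directions. Take heads $z_1<z_2$, a dependent $x$ that follows $z_1$, and a dependent $y$ that precedes $z_2$. These constraints form the poset $\mathsf N$. Its five word orders are

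$$\big((z_1\bigcirc y)\circ(x\bigcirc z_2)\big)\ \sqcup\ \big(z_1\circ x\circ y\circ z_2\big).\tag{1}$$

The disjuncts in (1) arise by choosing which signs fill the first half of the string, and then separating signs that no longer constrain one another. Our upper bound comes from repeating these two steps.

The lower bound enlarges the same example to a long chain of heads with many dependents on both sides. The distance between a dependent and its head can then have about $\log n$ different orders of magnitude. We show that a disjunct cannot avoid committing itself to this magnitude for a typical dependent.

## 3 Descriptions and terms

Fix a set $V$ of $n$ signs. A *word order* is a linear order on $V$. We write $L(P)$ for the set of linear extensions of a poset $P$.

**Syntax.** A *term* is an expression built by the binary operations $\circ$ and $\bigcirc$ in which every sign occurs exactly once.

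A *description* is a conjunction of the constraints in Section 4 of Manandhar (1995), with one precedence relation $p$. These are feature values, set membership, subset inclusion, first daughter, and strict or reflexive precedence between elements or between domains. The signs are designated variables of the description. Other variables may also occur.

**Semantics.** A term $\tau$ defines a poset $Q_\tau$, in which $x<y$ iff the smallest subterm containing both is a concatenation with $x$ on the left. These are exactly the series-parallel posets. The term *licenses* the orders in $L(Q_\tau)$. Deleting signs from $\tau$ gives a term for the corresponding restriction of $Q_\tau$.

A description *licenses* a word order if that order is induced on $V$ by a finite model in which $p^+$ is linear and the signs have distinct values.

**Proposition 1.** *The nonempty sets of word orders licensed by descriptions are exactly the sets $L(P)$, for posets $P$ on $V$.*

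*Proof.* Every poset can be written down using precedence constraints.

Conversely, choose one model for each licensed order and form their product. Interpret features coordinatewise and use the coordinatewise order as precedence. Every constraint holds in the product, because the $f$-values of a tuple form the product of the sets of $f$-values of its coordinates. The order induced on $V$ is the intersection $P$ of the licensed orders.

Any member of $L(P)$ extends to a linear extension of the product order. Enlarging the precedence order falsifies no constraint. Hence every member of $L(P)$ is licensed, and the reverse inclusion holds by the definition of $P$. ∎

We therefore work with posets. A term is *sound* for $P$ if it licenses only members of $L(P)$, or equivalently if $Q_\tau$ extends $P$. Define:

- $s(P)$, the least number of sound terms that together license all of $L(P)$;
- $h(P)=\frac1n\log|L(P)|$, the freedom of word order in bits per sign.

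## 4 Translation rules

The *graph* of $P$ joins comparable signs. Connectedness of a set of signs refers to the induced subgraph. A subset $A$ of $S$ is *initial* if it contains every element of $S$ that lies below one of its members.

The following rules produce a term $\tau(S)$, starting from $S=V$.

> **(Sign)** If $S=\{x\}$, return $x$.
>
> **(Union)** If $S$ has components $S_1,\dots,S_k$ with $k\ge2$, return $\tau(S_1)\bigcirc\dots\bigcirc\tau(S_k)$.
>
> **(Halve)** If $S$ is connected and $|S|\ge2$, choose an initial $A\subset S$ of size $\lceil|S|/2\rceil$ and return $\tau(A)\circ\tau(S\setminus A)$.

Both steps are familiar. Separation into components is used for counting linear extensions by Kangas et al. (2016), and halving gives the short regular expressions for permutations of Ellul et al. (2005). Our concern is the number $\rho(P)$ of different runs.

### 4.1 Soundness, completeness and termination

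**Theorem 1 (Correctness).** *Every run terminates with a sound term, and every member of $L(P)$ is licensed by the term of exactly one run. In particular $s(P)\le\rho(P)$.*

*Proof.* Use induction on $|S|$. An order on a disconnected set respects $P$ iff its restrictions to the components do. In (Halve), a suitable $A$ always exists. Taking the first $\lceil|S|/2\rceil$ signs gives a bijection between linear extensions of $S$ and triples consisting of such an $A$, a linear extension of $A$, and one of $S\setminus A$. ∎

## 5 Counting the disjuncts

Each sign may take part in $\log n$ halvings, so a direct count gives only $n^{O(n)}$ runs. We do better by representing the runs as disjoint boxes and showing that the boxes are large.

### 5.1 A small family of spanning trees

Let $P$ be connected, with $n\ge2$, and put $d=n-1$. Call $t:V\to\mathbb R$ *increasing* if $x<y$ implies $t_x<t_y$. For a spanning tree $T$ of the graph of $P$, put

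$$\pi_T(t)=\prod_{xy\in T}|t_y-t_x|.$$

There may be $n^{n-2}$ spanning trees, but far fewer will suffice. The next proof uses the root cone of Boussicault et al. (2012), who identify the sum in the lemma with a rational function introduced by Greene.

**Lemma 1.** *There is a family $\mathcal T$ of at most $4^d$ spanning trees such that, for every spanning tree $T$ and every increasing $t$,*

$$\frac1{\pi_T(t)}\le\sum_{U\in\mathcal T}\frac1{\pi_U(t)}.$$

*Proof.* Fix a sign $z$. Let $\mathbf e_x$, for $x\ne z$, be the unit vectors of $\mathbb R^d$, and put $\mathbf e_z=0$. Let $\Gamma$ be the cone generated by the vectors $\mathbf e_y-\mathbf e_x$ with $x<y$.

Any $d$ of these vectors are independent iff they form a spanning tree, and their determinant is then $\pm1$. Thus $\Gamma$ has full dimension. It is pointed, since an increasing $t$ with $t_z=0$ is positive on every generator.

A pointed polyhedral cone can be triangulated using only its extreme rays. Let $\mathcal T$ consist of the spanning trees that generate the maximal cones of such a triangulation.

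For $U\in\mathcal T$, the convex hull of $0$ and the generators of $U$ has volume $1/d!$. These simplices have disjoint interiors. They lie in the $\ell_1$-ball of radius 2, which has volume $4^d/d!$. Hence $|\mathcal T|\le4^d$.

Now translate $t$ so that $t_z=0$. The half-space $\langle w,t\rangle\le1$ cuts from the cone of any spanning tree $T$ a simplex of volume $1/(d!\,\pi_T(t))$. This simplex is covered by the corresponding simplices for $U\in\mathcal T$, which gives the inequality. ∎

### 5.2 The upper bound

**Theorem 2 (Upper bound).** *For every poset $P$ on $n\ge2$ signs,*

$$\rho(P)\le(16\lceil\log n\rceil)^{n-1}\qquad\text{and}\qquad\rho(P)\le\big(81(h(P)+4)\big)^n.$$

*Proof.* First let $P$ be connected. Put $K=\lceil\log n\rceil$ and $N=2^K<2n$.

A run determines a rooted tree of connected sets. The root is $V$, the leaves are single signs, and the children of $S$ are the components of its two halves $A$ and $S\setminus A$.

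Assign each node $S$ an interval $D_S$ of integers. The root receives $\{1,\dots,N\}$. The components of $A$ all receive the left half of $D_S$, and those of $S\setminus A$ all receive the right half. This is possible because, inductively, $|D_S|$ is a power of two and is at least $|S|$. The *box* of the run is

$$B=\prod_{x\in V}D_{\{x\}}.$$

Boxes have three properties.

1. *Every $t\in B$ is increasing.* Two comparable signs in the same half belong to the same component. So if $x<y$, they first part when $x$ goes to a first half and $y$ to the corresponding second half.

2. *Different runs have disjoint boxes.* Descend from the root to a node $S$ where the runs first choose differently. Some sign is then confined to the left half of $D_S$ in one run and to the right half in the other.

3. *Some spanning tree $T$ satisfies $|B|\ge N4^{-d}\pi_T(t)$ for all $t\in B$.* Suppose an internal node $S$ has $k_S\ge2$ children. Since $S$ is connected, we can choose $k_S-1$ comparable pairs that link its children into a tree. Each pair has $|t_y-t_x|\le|D_S|$. Over all nodes, these pairs form a spanning tree $T$. Telescoping over the internal nodes, and using $k_S\le2(k_S-1)$, gives
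$$\frac{|B|}N=\prod_S\frac{(|D_S|/2)^{k_S}}{|D_S|}\ge\prod_S\Big(\frac{|D_S|}4\Big)^{k_S-1}\ge4^{-d}\pi_T(t).$$

By property 3 and Lemma 1, every $t\in B$ satisfies

$$\frac1{|B|}\le\frac{4^d}N\sum_{U\in\mathcal T}\frac1{\pi_U(t)}.\tag{2}$$

An increasing map $t:V\to\{1,\dots,N\}$ is determined by its value at one sign and its differences along a spanning tree $U$. Summing over all such maps therefore gives, for $\gamma\ge1$,

$$\sum_t\pi_U(t)^{-\gamma}\le N\Big(\sum_{\ell=1}^{N-1}\ell^{-\gamma}\Big)^d.\tag{3}$$

For $\gamma=1$ the inner sum is at most $K$. Properties 1 and 2, with (2) and (3), now yield

$$\rho(P)=\sum_B\sum_{t\in B}\frac1{|B|}\le\frac{4^d}N\cdot4^d\cdot NK^d=(16K)^d.$$

For the second bound, put $h=h(P)$ and $\delta=1/(h+3)$. Every increasing map is nondecreasing along some linear extension. Hence

$$|B|\le|L(P)|\binom{N+n-1}{n}\le2^{(h+3)n},$$

and so $|B|^\delta\le2^n$. Raising (2) to the power $1+\delta$ and using convexity gives

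$$|B|^{-1-\delta}\le\Big(\frac{4^d}N\Big)^{1+\delta}4^{d\delta}\sum_{U\in\mathcal T}\pi_U(t)^{-1-\delta}.$$

For $\gamma=1+\delta$ the inner sum in (3) is at most $1+1/\delta=h+4$. Since $\delta\le1/3$ and $2\cdot16^{4/3}<81$, we obtain

$$\rho(P)\le2^n\sum_B\sum_{t\in B}|B|^{-1-\delta}\le2^n\big(16^{1+\delta}(h+4)\big)^d\le(81(h+4))^n.$$

Finally, let $P$ have components $P_i$ of sizes $n_i$. Then $\rho(P)=\prod_i\rho(P_i)$, with singletons contributing 1, and the first bound follows. The second follows from $\sum_in_ih(P_i)\le nh(P)$ and the weighted inequality of arithmetic and geometric means. ∎

## 6 A matching lower bound

The rules of Section 4 always cut in the middle and never produce overlapping disjuncts. It is natural to ask:

> *Can a different choice of terms do substantially better?*

In the worst case it cannot. We test terms against orders in which a dependent lies at distance $\ell$ from its head with frequency proportional to $1/\ell$. Spreading distances over all scales in this way follows the lower bound of Braverman and Weinstein (2012) for the Greater-Than function. Srinivasan and Yehudayoff (2023) apply Hilbert's inequality to the same function.

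### 6.1 An inequality for binary trees

Consider an ordered binary tree with leaves $1,\dots,m$. Write $i\wedge j$ for the lowest common ancestor of two leaves. For $i<j$, let $X$ and $Y$ be the leaves below the left and right children of $i\wedge j$, and put

$$R_{ij}=\sum_{j'\in Y}\frac1{j'-i},\qquad C_{ij}=\sum_{i'\in X}\frac1{j-i'}.$$

**Lemma 2.** *For every such tree, $\displaystyle\sum_{i<j}\frac{R_{ij}C_{ij}}{j-i}\le55\,m\ln m$.*

*Proof.* Consider the pairs that meet at one node. Put $a=|X|$ and $b=|Y|$, and assume by symmetry that $a\le b$. Number $X$ from the right by $u=1,\dots,a$ and $Y$ from the left by $v=1,\dots,b$. Then $j-i=u+v-1$.

Hilbert's inequality says that the matrix $H=(1/(u+v-1))_{u,v\ge1}$ has operator norm at most $\pi$ on $\ell_2$ (Hardy et al., 1952, Ch. IX). Let $\mathbf 1_a$ be the indicator of the first $a$ coordinates. Here $R$ depends only on $u$ and $C$ only on $v$, and

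$$C_v=(H\mathbf 1_a)_v,\qquad R_u\le(H\mathbf 1_a)_u+\sum_{a<v\le b}\frac1v\le(H\mathbf 1_a)_u+\ln\frac ba.$$

Thus $\|C\|_2\le\pi\sqrt a$ and $\|R\|_2\le(\pi+\ln(b/a))\sqrt a$. The node contributes at most

$$\pi\|R\|_2\|C\|_2\le\pi^2\Big(\frac\pi{\ln2}+1\Big)a\ln\frac{a+b}a\le55\big((a+b)\ln(a+b)-a\ln a-b\ln b\big).$$

The last expression telescopes over the tree to $55\,m\ln m$. ∎

### 6.2 Heads with dependents on both sides

Let $m\ge21$. For $i\ne j$ put $w_{ij}=\lfloor m/|i-j|\rfloor$, and let $W=\sum_{i<j}w_{ij}$. Without the rounding, this sum would be $m^2(\frac12+\dots+\frac1m)$. Rounding removes at most $m^2/2$, so

$$\tfrac12m^2\ln m\le W\le m^2\ln m.\tag{4}$$

The poset $P_m$ is generated by the following constraints:

- The *heads* form a chain $z_1<\dots<z_m$.
- The head $z_i$ has $\sum_{j>i}w_{ij}$ *right dependents* $x$, each with $z_i<x$.
- The head $z_i$ has $\sum_{j<i}w_{ij}$ *left dependents* $x$, each with $x<z_i$.

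Its size $n_m=m+2W$ lies between $m^2$ and $m^3$. A *group* consists of the dependents on one side of one head.

A *placement* assigns each dependent of $z_i$ a *target* $j$, with $j>i$ for right dependents and $j<i$ for left dependents. Exactly $w_{ij}$ dependents of $z_i$ must receive target $j$.

A placement determines a linear extension as follows. A right dependent with target $j$ goes in the gap just after $z_j$, and a left dependent goes in the gap just before $z_j$. Within a gap we use any fixed order.

**Lemma 3.** *A sound term for $P_m$ licenses the orders of at most a fraction $(115/\ln m)^{2W}$ of all placements.*

*Proof.* Delete the dependents from the term. The heads form a chain, so what remains uses only concatenation. We regard it as an ordered binary tree on $1,\dots,m$.

We claim that for each dependent $x$ of $z_i$, the node $i\wedge\operatorname{target}(x)$ takes at most two values over all licensed placements.

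Let $\sigma$ be the smallest subterm containing both $x$ and some head. The indices of its heads form the leaf set $\{a,\dots,b\}$ of a node of the tree. Any head outside $\sigma$ is ordered with respect to $x$ as it is with respect to $z_a$.

- If $\sigma$ is a concatenation, then $x$ is comparable with every head, and its target is fixed.
- Otherwise $x$ is incomparable with exactly $z_a,\dots,z_b$, so $i\notin\{a,\dots,b\}$. All targets in $\{a,\dots,b\}$ therefore meet $i$ at the same node. The only other possible target is $a-1$ for a right dependent, or $b+1$ for a left dependent.

This proves the claim.

Choose one of the permitted nodes for each dependent, in one of at most $2^{2W}$ ways. Let $n_g$ be the size of group $g$. If $g$ belongs to $z_i$, let $n_{g,v}$ be the sum of $w_{ij}$ over the targets $j$ on its side with $i\wedge j=v$.

There are $\prod_gn_g!/\prod_{i\ne j}w_{ij}!$ placements in all. At most $\prod_{g,v}n_{g,v}!/\prod_{i\ne j}w_{ij}!$ of them agree with the chosen nodes. The licensed fraction is therefore at most

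$$2^{2W}\,\frac{\prod_{g,v}n_{g,v}!}{\prod_gn_g!}.\tag{5}$$

The $2m$ groups have total size $2W$. By $k!\ge(k/e)^k$, convexity of $k\ln k$, and (4),

$$\prod_gn_g!\ge\Big(\frac W{em}\Big)^{2W}\ge\Big(\frac{m\ln m}{2e}\Big)^{2W}.$$

For $i<j$ and $v=i\wedge j$, the right group of $z_i$ has $n_{g,v}\le mR_{ij}$, and the left group of $z_j$ has $n_{g,v}\le mC_{ij}$. Using $k!\le k^k$, the inequality of the means, Lemma 2 and (4), we get

$$\prod_{g,v}n_{g,v}!\le\prod_{i<j}(m^2R_{ij}C_{ij})^{w_{ij}}\le\Big(\frac{m^2}W\sum_{i<j}w_{ij}R_{ij}C_{ij}\Big)^W\le(110\,m^2)^W.$$

Substituting in (5) proves the lemma, since $4e\sqrt{110}<115$. ∎

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that the following hold for all $n\ge2$.*

1. *For every $h$ with $1\le h\le\log n$, some poset on $n$ signs has $h(P)\le h$ and $s(P)\ge(ch)^n$.*
2. *Some poset on $n$ signs whose Hasse diagram is a tree has $s(P)\ge(c\log n)^n$.*

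*Proof.* Put $m=\lfloor2^{h/4}\rfloor$. If $\ln m\le115$, then $h$ is bounded, and a chain suffices once $c$ is small enough. So assume $\ln m>115$. Then $\ln m\ge h/6$ and $n\ge m^4$.

Take $q=\lfloor n/n_m\rfloor$ copies of $P_m$, each wholly preceding the next, followed by a chain of the remaining signs. Then

$$|L(P)|\le(n_m!)^q\le m^{3n}\le2^{hn}.$$

Choose a placement in each copy and concatenate the resulting orders, ending with the chain. A sound term for $P$ restricts to a sound term on each copy. By Lemma 3, it licenses at most a fraction $(115/\ln m)^{2Wq}$ of these orders.

Since $2Wq\ge n-n_m-qm\ge n(1-2/m)$, it follows that

$$s(P)\ge\Big(\frac{\ln m}{115}\Big)^{n(1-2/m)}\ge\Big(\frac{\ln m}{230}\Big)^n\ge\Big(\frac h{1380}\Big)^n.$$

For the second part take $h=\log n$. Link the copies only by making all heads, followed by the remaining signs, one chain. The Hasse diagram is then a tree. The concatenated orders remain linear extensions and each copy still induces $P_m$, so the same count applies. ∎

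### 6.3 Adding further operations

Fix $k\ge2$, and allow one operation for every poset on at most $k$ points. The operation interleaves its arguments, subject to the whole of one argument preceding the whole of another whenever the poset says so. Theorem 3 still holds for these terms, with $c$ depending on $k$.

Indeed, at each operation of a sound term for $P_m$, the arguments containing heads are totally ordered. They define an ordered tree on the heads, which we refine to a binary tree. A dependent of $z_i$ is incomparable with the heads of at most $k-1$ arguments of $\sigma$, and each of these sets of heads is the leaf set of a node that avoids $i$. The two values in the proof of Lemma 3 thus become $k$ values, and 115 becomes $58k$. The rest is unchanged.

## 7 Two ways of relaxing the translation

### 7.1 Losing a few word orders

The placements of Section 6 are special orders, and this is unavoidable. The superexponential cost is always due to an exponentially small part of $L(P)$.

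**Theorem 4 (Almost all orders).** *For every poset $P$ on $n$ signs, at most $2^{37n}$ sound terms license all but a fraction $2^{-n}$ of $L(P)$. For some posets, licensing even half of $L(P)$ requires $2^{\Omega(n)}$ sound terms.*

*Proof.* Let $t$ be uniform in the order polytope

$$\mathcal O=\{t\in[0,1]^V: t_x\le t_y\text{ whenever }x<y\}.$$

Its coordinates induce a uniform member of $L(P)$. Put

$$u_x=t_x-\max(\{0\}\cup\{t_y:y<x\}),\qquad v_x=\min(\{1\}\cup\{t_y:y>x\})-t_x.$$

Stanley (1986) shows that $t\mapsto u$ is a volume-preserving bijection from $\mathcal O$ onto the chain polytope $\mathcal C$. This consists of the nonnegative vectors whose sum on every chain is at most 1. Reversing $P$ gives the same statement for $t\mapsto v$.

Following Kahn and Kim (1995), choose $a\in\mathcal C$ to maximise $\alpha=\prod_xa_x$. Then $\mathcal C$ contains $\prod_x[0,a_x]$, and optimality gives $\sum_xu_x/a_x\le n$ throughout $\mathcal C$. Hence $\alpha\le\operatorname{vol}\mathcal O\le e^n\alpha$.

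Bounding the indicator of $\mathcal C$ by $\exp(n-\sum_xu_x/a_x)$, we obtain

$$\mathbb E\prod_x\max(1,a_x/u_x)^{1/2}\le\Big(e\int_0^\infty e^{-r}\max(1,r^{-1/2})\,dr\Big)^n\le7^n.$$

The same holds for $v$. Put $Z=\prod_x\max(1,a_x/u_x,a_x/v_x)$. By Cauchy–Schwarz, $\mathbb E Z^{1/4}\le7^n$. By Markov's inequality, $Z\le2^{16n}$ except with probability at most $2^{-n}$.

For each $t$ with $Z\le2^{16n}$, let $\ell_x$ be the largest power of two not exceeding $\min(a_x,u_x,v_x)$. Let $D_x$ be the half-open dyadic interval of length $\ell_x$ containing $t_x$. If $x<y$, then $t_y-t_x\ge\max(\ell_x,\ell_y)$, so $D_x$ lies wholly to the left of $D_y$. The box $\prod_xD_x$ therefore lies in $\mathcal O$. Its volume is at least $\alpha/(2^nZ)\ge2^{-17n}\alpha$.

The relation "$D_x$ lies to the left of $D_y$" is the order of a term. To build the term for a dyadic interval $I$, concatenate the terms for its two halves and take the domain union with the signs having $D_x=I$, omitting empty parts. This term is sound and licenses the order of $t$.

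It remains to count boxes. Write $\ell_x=2^{-k_x}b_x$, where $b_x$ is the largest power of two not exceeding $a_x$. The $k_x$ are nonnegative integers with sum at most $17n$, so there are at most $2^{18n}$ choices of lengths. Distinct boxes with the same lengths are disjoint, so each choice accounts for at most $e^n2^{17n}$ boxes. The total is at most $2^{37n}$.

For the lower bound, concatenate $\lfloor n/4\rfloor$ copies of $\mathsf N$ and a chain. The poset $\mathsf N$ is not series-parallel, so a sound term licenses at most four of the five orders of each copy. It thus licenses at most a fraction $(4/5)^{\lfloor n/4\rfloor}$ of $L(P)$. ∎

### 7.2 Nesting the disjunctions

An *expression* may use $\sqcup$ inside $\circ$ and $\bigcirc$.

**Theorem 5 (Nested disjunction).** *Every $L(P)$ on $n$ signs is defined by an expression with at most $2n^24^n$ occurrences of signs. For infinitely many $n$, some $L(P)$ requires $2^{\Omega(n)}$ distinct subexpressions.*

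*Proof.* In (Halve), take the disjunction over all choices of $A$. With $K=\lceil\log n\rceil$, each sign then occurs at most $\prod_{i<K}2^{\lceil n/2^i\rceil}\le2n4^n$ times.

For the lower bound, take cubic bipartite expanders (for example, those of Marcus et al., 2015). For a fixed $\eta>0$, every vertex set $S$ with $n/3\le|S|\le2n/3$ has at least $\eta n$ edges leaving it. Form $P$ by directing all edges from one side, the *lower* signs, to the other, the *upper* signs.

Resolving the disjunctions in an expression for $L(P)$ gives sound terms. All resolutions of a given subexpression have the same signs, since every completed term contains each sign once. Every term has a subterm whose set $S$ of signs satisfies $n/3\le|S|\le2n/3$. It suffices to show that $2^{\Omega(n)}$ different sets $S$ are needed.

Order the lower signs uniformly at random, and insert each upper sign into the gap just after its last neighbour. This gives a random member of $L(P)$.

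Fix $S$. At least $\eta n/2$ edges cross its boundary in the same direction. Since degrees are bounded, we can select $\Omega(n)$ of these whose upper ends have pairwise disjoint neighbourhoods. Arrange the selected edges in pairs $(x<y,\ x'<y')$.

If $S$ is the set of signs of a subterm, every outside sign is related in the same way to all of $S$. A sound term with such a subterm therefore forces $x<y'$ in each pair. In our random order this fails with probability $1/4$, namely when $x$ follows all three neighbours of $y'$. These events are independent for different pairs.

All the terms with a subterm on $S$ therefore license, between them, a set of probability $2^{-\Omega(n)}$. This gives the bound. ∎

## 8 Conclusions

For conjunctive LP constraints without guards or immediate precedence, the worst-case number of disjuncts in a translation into concatenation and domain union is $(\Theta(\log n))^n$. Repeated halving attains this bound with mutually exclusive disjuncts. Overlapping disjuncts improve the worst case only by a factor $2^{O(n)}$.

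The hard descriptions use nothing beyond precedence between heads and their dependents. Manandhar's logic thus has a superexponential advantage over disjunctions of such terms even on tree-shaped descriptions, and an exponential advantage in the worst case when disjunction may be nested.

Our constants are far apart, and the lower bound is only of asymptotic significance. We do not know whether $\max_Ps(P)^{1/n}/\log n$ converges.
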